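# An information criterion for the existence of the density in scalar nonlinear filtering with correlated Lévy noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filter is the conditional law of a hidden signal given noisy observations, and a basic question is whether it has a density. We study a scalar signal with additive pure jump noise. It is observed in Brownian noise and in jump noise, and the two jump noises are coupled by an arbitrary Lévy copula. We introduce an explicit Poisson sum $I_t(\varepsilon)$, which measures at resolution $\varepsilon$ the information about the signal noise that is missing from the observed jumps.

Suppose that the drift is $C^2$ and that its derivative is bounded above and has no zeros. With no assumption on the copula, the marginals or the initial law, we prove that the lower local dimension of the filter at the signal is $\min\{1,\liminf I_t(\varepsilon)/\log(1/\varepsilon)\}$. If, in addition, jumps that are uncertain at resolution $\varepsilon$ occur at rate at least $(\log\log(1/\varepsilon))^3$, then the filter almost surely has a density if and only if $I_t(\varepsilon)-\log(1/\varepsilon)\to\infty$ almost surely. Under an infinite activity assumption, and outside countably many times, the results extend to drifts with countably many critical points. For gamma type signal noise that jumps only with the observation, a known initial state and a homogeneous copula, we compute the time at which the filter acquires a density.

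## 1. Introduction

Stochastic filtering describes what is known about a signal $X$ after a noisy process $Y$ has been recorded. This knowledge is the conditional law $\pi_t$ of $X(t)$, called the filter. Much of the theory treats $\pi_t$ as a function solving a stochastic partial differential equation, so one needs to know when it has a density. If $X$ and $Y$ jump together, the observation reveals part of the noise that would otherwise smooth the law of the signal. The answer then depends on the dependence structure of the jumps.

Filtering equations for models with common or correlated jumps were derived in [3, 6, 15], among others. Results on the density are of three main kinds. For diffusions, Bismut and Michel [2] obtain it from a bracket condition. For jump diffusions, Davie, Germ and Gyöngy [4, 7] show that an initial density in $L^p$, $p\ge2$, or in a Sobolev space is preserved. Finally, Fernando and Hausenblas [6], whose model we use, describe the dependence by a Lévy copula and study the density in order to estimate $\mathbb P(X(t)>a\mid\mathcal Y_t)$. They assume a twice differentiable copula, coupled jumps of finite variation, an initial density in $L^2$, and an additional independent signal noise of index larger than one. These results for jump models give sufficient conditions, in which the density comes from the initial law or from the additional noise.

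In the present paper we determine when the coupled noise itself produces a density. The signal is scalar and its noise is additive. The copula, the marginals and the initial law are arbitrary, and the sensor function is only measurable and locally bounded. For a $C^2$ drift whose derivative is bounded above and has no zeros, Theorem 3.1 computes the dimension of the filter from one explicit Poisson sum $I_t(\varepsilon)$. Under a lower bound of order $(\log\log(1/\varepsilon))^3$ on the rate of uncertain jumps, it gives the criterion
$$
\pi_t\text{ has a density a.s.}\quad\Longleftrightarrow\quad I_t(\varepsilon)-\log(1/\varepsilon)\to\infty\ \text{ a.s. as }\varepsilon\downarrow0 ,
$$
with no critical case left over. Drifts with countably many critical points, such as $x-x^3$, are covered under an infinite activity assumption and outside countably many times. For constant drift the criterion is false.

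Singular copulas arise in the simplest examples. Let the jump noise of the observation be the signal noise plus an independent noise, both gamma processes with the same scale, and let the initial state be known. For the drifts above, the filter is singular up to and including an explicit time and has a density afterwards. This density need not be square integrable (Example 3.1), so the threshold cannot be found by solving the Zakai equation in $L^2$.

Two earlier results are closest to ours. Nourdin and Simon [12] treat the case without observations. They show that for a locally monotone drift the signal has a density exactly when its Lévy measure is infinite; see also Kulik [9]. We borrow their device of moving a jump time, although here the jump times are observed and cannot themselves create a density. Peres, Simon and Solomyak [14] find an entropy threshold for linear iterated function systems with random contraction ratios. In particular, they show that a fair random subsum of a Poisson process with intensity $\theta\,dx/x$ on $(0,1)$ has a conditional density exactly when $\theta\log2>1$. This is a model with zero drift, and it is not a special case of our theorem. We follow their scheme of restricting to typical points and bounding a second moment by transversality. The main new step is a transversality estimate for a nonlinear equation with infinitely many jumps, which holds in the $\ell^2$ distance and needs no self-similarity, separation or finite variation.

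Section 2 introduces the model and the process $I_t$. Section 3 contains the main result, Theorem 3.1, and its application to homogeneous copulas, Corollary 3.1. The transversality estimate is proved in Appendix A. Appendix B contains the computations for homogeneous copulas, and Appendix C the facts we need on differentiation of measures.

**Notation 1.1.** We write $B(x,\delta)=[x-\delta,x+\delta]$ and $\ell=\ell(\varepsilon)=\log(1/\varepsilon)$. Limits in $\varepsilon$ and $\delta$ are taken as these decrease to $0$. Inclusions and equalities of events hold up to null sets. The Lebesgue measure of $T$ is $|T|$. The Shannon entropy of a random variable $\xi$ is $\operatorname{Ent}(\xi)$, which is infinite unless the law of $\xi$ is purely atomic. Constants $C$ may change from line to line.

## 2. Problem setting and the information process

Let $L=(L_1,L_2)$ be a two dimensional Lévy process without Gaussian part, with Lévy measure $\nu$ and marginal Lévy measures $\nu_1,\nu_2$. Specifying $\nu$ amounts to specifying the marginals and a Lévy copula [8]. Let $L_0$ be a real Lévy process without Gaussian part and with Lévy measure $\nu_0$, let $W_2$ be a Brownian motion, and let $X_0$ have law $\pi_0$. We assume that $L,L_0,W_2,X_0$ are independent. The signal and the observation solve
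$$
\begin{aligned}
dX(t)&=b(X(t))\,dt+dL_0(t)+dL_1(t), & X(0)&=X_0,\\
dY(t)&=g(X(t))\,dt+dL_2(t)+dW_2(t), & Y(0)&=0 .
\end{aligned}\tag{2.1}
$$
Throughout, $g$ is Borel and locally bounded, $b\in C^2(\mathbb R)$, and $\sup b'<\infty$. The last condition prevents explosion. We put $\mathcal Y_t=\sigma(Y(s),s\le t)$ and $\pi_t=\mathbb P(X(t)\in\cdot\mid\mathcal Y_t)$.

We study the lower local dimension of the filter at the signal, and the event that the filter has a finite derivative there:
$$
\underline{\dim}_t=\liminf\frac{\log\pi_t(B(X(t),\delta))}{\log\delta},\qquad
\mathcal R_t=\Big\{\liminf\frac{\pi_t(B(X(t),\delta))}{\delta}<\infty\Big\}.
$$
By Appendix C, the absolutely continuous part of $\pi_t$ is $\mathbb P(X(t)\in\cdot\,,\mathcal R_t\mid\mathcal Y_t)$. Thus $\pi_t$ has a density a.s. if and only if $\mathbb P(\mathcal R_t)=1$, and it is singular a.s. if and only if $\mathbb P(\mathcal R_t)=0$. Moreover, $\underline{\dim}_t\le1$ a.s. On $\mathcal R_t$ we have $\underline{\dim}_t=1$ and $\pi_t(B(X(t),\delta))=O(\delta)$.

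The jumps of $L_1$ at which $L_2$ does not jump form, after compensation, an independent Lévy process. **We always count this process as part of $L_0$.** Then $\nu(\mathbb R\times\{0\})=0$, and
$$
\nu(du,dz)=\kappa_z(du)\,\nu_2(dz)
$$
for a probability kernel $\kappa$. The measure $\kappa_z$ is the law of the jump of the signal, possibly zero, given that the observation jumps by $z$. For a smooth copula, its restriction to $u\ne0$ is the measure $\nu_{1,z}$ of [6].

Fix $t>0$. List the jumps of $L$ in $(0,t]$ by decreasing $|z|$, breaking ties independently at random. We obtain a finite or infinite sequence $(s_j,u_j,z_j)_{j\ge1}$ of times and sizes. Put $\kappa_j=\kappa_{z_j}$. Given $(z_j)$, all the $s_j$ and $u_j$ are independent, $s_j$ is uniform on $(0,t)$, and $u_j$ has law $\kappa_j$. The initial value is treated as a jump with index $0$, by setting $s_0=0$, $u_0=X_0$ and $\kappa_0=\pi_0$.

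**Definition 2.1.** For a probability measure $\kappa$ on $\mathbb R$, let
$$
\iota_\varepsilon(u,\kappa)=-\log\int e^{-(u-v)^2/\varepsilon^2}\,\kappa(dv).
$$
The *information process* is
$$
I_t(\varepsilon)=\sum_{j\ge0}\iota_\varepsilon(u_j,\kappa_j)
$$
if $L_0$ has no jump in $(0,t]$, and $I_t\equiv+\infty$ otherwise. We put
$$
d_t=\liminf\frac{I_t(\varepsilon)}{\ell},\qquad \Delta_t=\liminf\frac{I_t(\varepsilon)-\ell}{\log\ell}.
$$

Roughly, $e^{-I_t(\varepsilon)}$ is the chance of guessing the initial value and all jumps of the signal to accuracy $\varepsilon$, given the jumps of $Y$. The process $I_t(\varepsilon)$ is nondecreasing in $t$ and nonincreasing in $\varepsilon$. It involves neither $b$ nor $g$.

We first remove the sensor function by a change of measure. Let $\mathcal O=\sigma((s_j,z_j)_{j\ge1})$ and $\bar\pi_t=\mathbb P(X(t)\in\cdot\mid\mathcal O)$. This is the conditional law of $X(t)$ given the path of $L_2$.

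**Proposition 2.1.** *Almost surely, $\pi_t(B(X(t),\delta))/\bar\pi_t(B(X(t),\delta))$ has a limit in $(0,\infty)$. Hence $\underline{\dim}_t$ and $\mathcal R_t$ can be computed with $\bar\pi_t$ in place of $\pi_t$.*

*Proof.* Let $Z=\exp\big(-\int_0^tg(X)\,dW_2-\frac12\int_0^tg(X)^2ds\big)$. Since $W_2$ is independent of $(X_0,L_0,L)$, the measure $\mathbb Q=Z\,\mathbb P$ is a probability. Under $\mathbb Q$, the process $Y^c=Y-L_2$ is a Brownian motion on $[0,t]$, independent of $(X_0,L_0,L)$, and the law of this triple is unchanged. The jumps of $Y$ determine $L_2$, so $\mathcal Y_t$ is generated, up to null sets, by $Y^c$ and $L_2$ on $[0,t]$. Therefore $\mathbb Q(X(t)\in\cdot\mid\mathcal Y_t)=\bar\pi_t$. By the Kallianpur–Striebel formula [1, Proposition 3.16], $\pi_t$ is proportional to $\mathbb E^{\mathbb Q}[Z^{-1}1_{\{X(t)\in\cdot\}}\mid\mathcal Y_t]$. Now apply Lemma C.1 under $\mathbb Q$. $\square$

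The rate of jumps that remain uncertain at resolution $\varepsilon$ is
$$
N(\varepsilon)=\int(\kappa_z\otimes\kappa_z)\{(u,u'):|u-u'|>\varepsilon\}\,\nu_2(dz).
$$
For the exact criterion we will assume that
$$
N(\varepsilon)\ge(\log\log(1/\varepsilon))^3\quad\text{for all small }\varepsilon. \tag{A}
$$
The next result is proved by sprinkling, a device familiar from percolation.

**Proposition 2.2.** *Under* (A), *$\Delta_t\in\{-\infty,+\infty\}$ almost surely.*

*Proof.* Define $\varepsilon_m$ by $\log\ell(\varepsilon_m)=2^m$, and let $\operatorname{med}(z)$ be the smallest median of $\kappa_z$. The set $\{(u,z):|u-\operatorname{med}(z)|>\varepsilon_m/2\}$ has $\nu$-measure at least $N(\varepsilon_m)/2$. For $m\ge m_0$ it therefore contains a set $A_m$ with $8^m/4\le\nu(A_m)<\infty$. If $(u,z)\in A_m$, at least half of the mass of $\kappa_z$ lies at distance more than $\varepsilon_m/2$ from $u$. Hence
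$$
\iota_\varepsilon(u,\kappa_z)\ge-\log\tfrac12(1+e^{-1/4})>0,\qquad (u,z)\in A_m,\ \varepsilon\le\varepsilon_m .
$$
For $\eta>0$ let $f=\eta\sum_{m\ge m_0}(5/2)^m1_{A_m}/\nu(A_m)$. Since $5/2<\sqrt8$, we have $\|f\|_{L^2(\nu)}\le C\eta$.

The points $(u_j,z_j)_{j\ge1}$ form a Poisson process with intensity $t\nu$. Add an independent Poisson process with intensity $tf\nu$. Let $\Delta_t^+$ be the value of $\Delta_t$ for the enlarged configuration, computed with the same kernel $\kappa$. By the Borel–Cantelli lemma, $A_m$ eventually contains at least $t\eta(5/2)^m/2$ new points. For $\varepsilon_{m+1}<\varepsilon\le\varepsilon_m$ we have $\log\ell\le2^{m+1}$. So the contribution of the new points to the information, divided by $\log\ell$, tends to infinity. It follows that
$$
\mathbb P(\Delta_t>-\infty)\le\mathbb P(\Delta_t^+=+\infty).
$$
The Hellinger affinity of the Poisson laws with intensities $t\nu$ and $t(1+f)\nu$ is
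$$
\exp\Big(-\frac t2\int(\sqrt{1+f}-1)^2d\nu\Big)\ge e^{-Ct\eta^2}.
$$
Thus their total variation distance tends to zero with $\eta$, and $\mathbb P(\Delta_t>-\infty)\le\mathbb P(\Delta_t=+\infty)$. $\square$

The growth of $I_t$ can be tested with the deterministic quantities
$$
h_0(\varepsilon)=\int\iota_\varepsilon(u,\kappa_z)\,\nu(du,dz),\qquad
h_\theta(\varepsilon)=\frac1\theta\int\big(1-e^{-\theta\iota_\varepsilon(u,\kappa_z)}\big)\nu(du,dz),\quad\theta>0 .
$$

**Proposition 2.3.**

(a) *Almost surely, $d_t\ge t\sup_{\theta>0}\liminf h_\theta(\varepsilon)/\ell$.*

(b) *Let $L_0=0$ and let $X_0$ be deterministic. Then $\mathbb E d_t\le t\liminf h_0(\varepsilon)/\ell$. If moreover $\liminf(th_0(\varepsilon)-\ell)<\infty$, the event $\{I_t(\varepsilon)-\ell\to\infty\}$ has probability less than one. It then has probability zero if the $\kappa_z$ are purely atomic.*

*Proof.* The exponential formula for Poisson sums gives $\mathbb P(I_t(\varepsilon)\le\gamma\ell)\le\exp(\theta(\gamma\ell-th_\theta(\varepsilon)))$. Part (a) follows from the Borel–Cantelli lemma along $\varepsilon=e^{-n}$ and monotonicity in $\varepsilon$.

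In (b) we have $\mathbb EI_t(\varepsilon)=th_0(\varepsilon)$, and Fatou's lemma gives the first claim. Feige [5, Theorem 1] proved that a finite sum $S$ of independent nonnegative variables, each of mean at most one, satisfies $\mathbb P(S<\mathbb ES+1)\ge1/13$. When $h_0(\varepsilon)<\infty$, this applies to $I_t(\varepsilon)$ after dividing $(0,t]$ into short intervals. The reverse Fatou lemma gives $\mathbb P(\liminf(I_t(\varepsilon)-\ell)<\infty)\ge1/13$. If the kernels are purely atomic, each term of $I_t(\varepsilon)$ is bounded in $\varepsilon$. For every $n$, the event then does not depend on the jumps with $|z|>1/n$, and Kolmogorov's zero-one law applies. $\square$

## 3. Necessary and sufficient conditions for the existence of the density

We consider two assumptions on the drift.

- **(B1)** $b'$ has no zeros.
- **(B2)** $b'$ has at most countably many zeros. In addition, either $\nu_0$ is infinite, or $\nu_0=0$ and $\nu_1$ is infinite.

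Call $t>0$ a *continuity time* if $d_{t-}=d_t$ and $\Delta_{t-}=\Delta_t$ almost surely. Both processes are nondecreasing. Considering the monotone functions $\mathbb E\arctan d_t$ and $\mathbb E\arctan\Delta_t$, we see that all but countably many times are continuity times.

**Theorem 3.1.** *Consider the model* (2.1), *with $b\in C^2(\mathbb R)$, $\sup b'<\infty$ and $g$ Borel and locally bounded. Assume either that* (B1) *holds and $t>0$, or that* (B2) *holds and $t$ is a continuity time. Then:*

(i) *$\underline{\dim}_t=\min\{1,d_t\}$ almost surely.*

(ii) *$\{\Delta_t>1\}\subset\mathcal R_t\subset\{\Delta_t\ge-1\}$.*

(iii) *If* (A) *holds, then*
$$
\mathcal R_t=\{I_t(\varepsilon)-\log(1/\varepsilon)\to\infty\}.
$$
*In this case $\pi_t$ has a density a.s. if and only if the event on the right has probability one, and $\pi_t$ is singular a.s. if and only if it has probability zero.*

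**Remark 3.1.** Some assumption on the drift is needed. Let $b=0$, $X_0=0$, $L_0=0$ and $L_2=L_1+L_3$, where $L_1,L_3$ are independent with Lévy measure $\sum_nn\,\delta_{1/n!}$. Then $N(\varepsilon)/\ell\to\infty$. Since $h_1\ge(1-e^{-1})N$, we get $d_t=\infty$. But the law of $L_1(t)$ is singular [9, Example 2.3], and hence so is $\pi_t$.

Nor can (A) be omitted from (iii). If $L_0=L_1=0$ and $X_0$ is Gaussian, the filter has a density while $I_t(\varepsilon)-\ell$ stays bounded. Without (A), we do not decide the case $-1\le\Delta_t\le1$.

*Proof of Theorem 3.1.* By Proposition 2.1 we may work with $\bar\pi_t$.

**Step 1. Reductions.** Choose a large real $n$ with $b'(\pm n)\ne0$, and continue $b$ linearly outside $[-n,n]$. This preserves the conditions on the zeros of $b'$. It changes neither the event $\{\sup_{s\le t}|X(s)|<n\}$ nor the signal on that event. By Lemma C.1, we may therefore assume that $b'$ is bounded by a constant $b_*$ and is $b_*$-Lipschitz. We use no further regularity of $b$. Along two solutions driven by the same increments, the difference then keeps its sign and changes by a factor in $[e^{-b_*t},e^{b_*t}]$.

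Under (B2), $X(s)$ has no atoms for $s>0$. Indeed, suppose by symmetry that $L_0+L_1$ has infinitely many positive jumps. Let $\mathcal N$ count its jumps larger than $\eta$ in $(0,s]$. Inserting such a jump strictly increases $X(s)$. The Mecke formula [10, Theorem 4.1] and the Cauchy–Schwarz inequality give
$$
\mathbb E\mathcal N\cdot\mathbb P(X(s)=x)\le\operatorname{Cov}(1_{\{X(s)>x\}},\mathcal N)\le(\mathbb E\mathcal N)^{1/2},
$$
and $\mathbb E\mathcal N\to\infty$ as $\eta\downarrow0$. By Fubini's theorem and the compensation formula it follows that, almost surely,
$$
b'(X(v))\ne0\ \text{ for a.e. }v\in(0,t),\qquad b'(X(s_j-))\ne0\ \text{ for all }j\ge1 .\tag{3.1}
$$

Next we remove $L_0$, arguing as in [12]. Let $f_u(s)$ be the value of the signal at time $t$ after an extra jump $u$ is inserted at time $s$. Postponing this jump to $s+\eta$ lowers the state at time $s+\eta$ by $\eta\,(b(X(s)+u)-b(X(s)))+o(\eta)$, and this change is $O(\eta)$ uniformly in $s$. So $f_u$ is Lipschitz, and $f_u'(s)\ne0$ at almost every $s$ with $b(X(s)+u)\ne b(X(s))$.

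The set $\mathcal Z=\{x:\bar\pi_t(B(x,\delta))/\delta\to\infty\}$ is Lebesgue null and depends only on $L_2$. Call a jump $(s,u)$ of $L_0$ in $(0,t]$ *effective* if $b(X(s-)+u)\ne b(X(s-))$. By the Mecke formula, the expected number of effective jumps on the event $\{X(t)\in\mathcal Z\}$ is at most
$$
\int\nu_0(du)\;\mathbb E\int_0^t1\{f_u(s)\in\mathcal Z,\ f'_u(s)\ne0\}\,ds .
$$
This vanishes by the area formula. Under (B1), every jump of $L_0$ is effective. Under (B2) with $\nu_0$ infinite, there is an effective jump a.s., because the signal stays in an interval free of zeros of $b'$ for some time after $t/2$. Thus $\mathcal R_t$ holds whenever $L_0$ jumps in $(0,t]$, and on this event the theorem is proved.

The complementary event is independent of $(X_0,L)$. If it has positive probability, $L_0$ equals a deterministic linear function on it, which we add to $L_1$. By Lemma C.1, we may assume from now on that $L_0=0$.

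**Step 2. Resampling.** Let $J$ be an $\mathcal O$-measurable set of indices containing $0$. For $j\in J$, draw $u'_j$ from $\kappa_j$, conditionally independently. For $j\notin J$, put $u'_j=u_j$. The resampled family has the same law as the original one, and primes will denote objects built from it.

By the Lévy–Itô decomposition, there are constants $c_n$ such that
$$
X_0+L_1(s)=u_0+\lim_n\Big(\sum_{j\ge1:\,|z_j|>1/n}u_j1_{\{s_j\le s\}}-c_ns\Big)\tag{3.2}
$$
uniformly on $[0,t]$, almost surely along a subsequence. Put
$$
w_j=u_j-u'_j,\qquad r^2=\sum_{j\in J}w_j^2<\infty,\qquad S(s)=\sum_{j\in J}w_j1_{\{s_j\le s\}} .
$$
The signals $X$ and $X'$ are driven by $\bar L+S/2$ and $\bar L-S/2$, where $\bar L$ is given by (3.2) with the midpoints $(u_j+u'_j)/2$. Given $\mathcal O$ and the unordered pairs $\{u_j,u'_j\}$, the signs of the nonzero $w_j$ are independent and symmetric, and $\bar L$ does not depend on them.

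Write $\mathbb P'$ for the conditional probability given $\mathcal O$ and $(u_j)$, and let $I^J(\varepsilon)=\sum_{j\in J}\iota_\varepsilon(u_j,\kappa_j)$. By independence,
$$
\mathbb E'e^{-r^2/\varepsilon^2}=e^{-I^J(\varepsilon)} .\tag{3.3}
$$
In particular $I^J(\varepsilon)$ is finite.

**Step 3. The necessary conditions.** Let $J$ contain all indices. Then $X'(t)$ has law $\bar\pi_t$ under $\mathbb P'$. With $S^*=\sup_{s\le t}|S(s)|$, Gronwall's lemma gives $|X(t)-X'(t)|\le e^{b_*t}S^*$. The maximal Hoeffding inequality, applied to the signs, gives $\mathbb P(S^*>xr)\le2e^{-x^2/2}$. Hence $\exp((S^*/2r)^2)$ is integrable, where $0/0=0$. So there is a finite random $C$ with $\mathbb P'(S^*>xr)\le Ce^{-x^2/4}$ for all $x>0$. By (3.3),
$$
e^{-I_t(\varepsilon)}\le e^{-x^2}+\mathbb P'(r\le x\varepsilon)\le e^{-x^2}+Ce^{-x^2/4}+\bar\pi_t\big(B(X(t),e^{b_*t}x^2\varepsilon)\big).
$$
The choice $x^2=8\ell$ yields
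$$
e^{-I_t(\varepsilon)}\le\bar\pi_t\big(B(X(t),8e^{b_*t}\varepsilon\ell)\big)+C\varepsilon^2 .\tag{3.4}
$$
If $d_t<1$, this gives $\underline{\dim}_t\le d_t$. On $\mathcal R_t$, the right side of (3.4) is $O(\varepsilon\ell)$, so $\Delta_t\ge-1$.

**Step 4. Choice of the jumps to be resampled.** We turn to the sufficient conditions. Fix one of the functions
$$
\phi(\varepsilon)=\varepsilon^\gamma,\quad0<\gamma<1,\qquad\text{or}\qquad\phi(\varepsilon)=\varepsilon(1+\ell)^{-p},\quad p>1,
$$
and put $\gamma=1$ in the second case. Call an index set $J$ *rich* if $\sup_{\varepsilon\le1}e^{-I^J(\varepsilon)}/\phi(\varepsilon)<\infty$. Let $t_0=t$ under (B1), and fix any $t_0\in(0,t)$ under (B2). Let $\Gamma$ be the event that $\{j:s_j\le t_0\}$ is rich.

We cover $\Gamma$ by countably many events. Each is specified by the following data:

- integers $k\ge0$ and $n\ge1$;
- a nonempty finite union $T=\bigcup_iT_i$ of open subintervals of $(0,t)$, whose endpoints are rational multiples of $t$;
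- compact intervals $K_i$, one for each $T_i$, and $\tilde K_1,\dots,\tilde K_k$, all with rational endpoints and free of zeros of $b'$.

Put $J=\{j:j\le k\}\cup\{j>k:s_j\in T\}$ and $P(s)=[(s-1/n)_+,s)$. Let $E$ be the event that
$$
\sum_{j\ge1}u_j^2\le n,\qquad e^{-I^J(\varepsilon)}\le n\phi(\varepsilon)\ \text{ for all }\varepsilon\le1,\tag{3.5}
$$
$$
X(P(s))\subset K_i\ \text{ for all }i\text{ and }s\in T_i,\qquad X(P(s_j))\subset\tilde K_j\ \text{ for }1\le j\le k .\tag{3.6}
$$
Under (B1), these events cover $\Gamma$: take $k=0$, $T=(0,t)$, and $K_1$ and $n$ large.

Under (B2), let $\Gamma_T$ be the event that $J$ is rich for some $k$. Given $(z_j)$ and $(u_j)$, this is a tail event of the independent times $s_j$. Its conditional probability is therefore $0$ or $1$. This probability depends on $T$ only through $|T|$, and it is nondecreasing in $|T|$. Since $\Gamma\subset\Gamma_{(0,t_0)}$, almost surely on $\Gamma$ the events $\Gamma_T$ occur for all the countably many admissible $T$ with $|T|\ge t_0$.

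By (3.1), almost every $v\in(0,t)$ is a continuity point of $X$ with $b'(X(v))\ne0$. So we can choose $T$ with $|T|\ge t_0$ and intervals $K_i$ such that the first part of (3.6) holds for large $n$. We then choose $k$ so that $J$ is rich, choose the $\tilde K_j$ by the second part of (3.1), and take $n$ large. Thus the events $E$ cover $\Gamma$ up to a null set.

**Step 5. The second moment.** Fix one event $E$, resample the indices in its set $J$, and let $E'$ be the corresponding event for the copy. Let $\mathcal U$ be generated by $(z_j)$, the set $J$, the variables $(s_j,u_j)_{j\notin J}$, and the unordered pairs $\{u_j,u'_j\}$, $j\in J$. Given $\mathcal U$, the times $s_j$, $j\in J\setminus\{0\}$, are uniform on $(0,t)$ or on $T$, and these times and the signs are all independent.

On $E\cap E'$, the $\mathcal U$-measurable bound $\sum_{j\ge1}\max(u_j^2,u_j'^2)\le2n$ holds. Moreover, for $j\in J\setminus\{0\}$, both signals stay in one of the intervals $K_i$ or $\tilde K_j$, the same for both, during $P(s_j)$. So the event $G$ of Theorem A.1 occurs, with $h=\min(1/n,|T|)$ and with $c$ the minimum of $|b'|$ on these intervals. That theorem gives a deterministic $C$ such that
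$$
\mathbb P\big(E\cap E',\ |X(t)-X'(t)|\le\delta\ \big|\ \mathcal U\big)\le\min\{1,C\delta/r\}.\tag{3.7}
$$

To control small values of $r$, we use the $\mathcal U$-measurable variable
$$
\Xi_\varepsilon=\exp\Big(-\frac{r^2}{\varepsilon^2}+\frac{I^J(\varepsilon)+I'^J(\varepsilon)}2\Big).
$$
By the inequality of arithmetic and geometric means, (3.3) and symmetry, $\mathbb E\,\Xi_\varepsilon\le1$. By (3.5), we have $1\le en\phi(\varepsilon)\,\Xi_\varepsilon$ on $E\cap E'\cap\{r\le\varepsilon\}$ for $\varepsilon\le1$. Let $\delta=2^{-m}$, and split according to whether $r\le\delta$, $2^{-i-1}<r\le2^{-i}$ with $0\le i<m$, or $r>1$. With (3.7) we obtain
$$
\mathbb P\big(E\cap E',\ |X(t)-X'(t)|\le\delta\big)\le C\phi(\delta)+C\delta\sum_{i=0}^{m-1}2^i\phi(2^{-i})+C\delta\le C\delta^\gamma .\tag{3.8}
$$
By monotonicity, the final bound holds for all $\delta>0$.

Let $\mu=\mathbb P(X(t)\in\cdot\,,E\mid\mathcal O)$, and let $\mathcal G$ be generated by $\mathcal O$ and $(u_j)_{j\notin J}$. The original and the copy are independent and identically distributed given $\mathcal G$. If $|x-y|\le\delta$, then $|B(x,\delta)\cap B(y,\delta)|\ge\delta$. This fact, Jensen's inequality and (3.8) give
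$$
\begin{aligned}
\mathbb E\big[1_E\,\mu(B(X(t),\delta))\big]&\le\frac1\delta\,\mathbb E\int\mu(B(x,\delta))^2dx
\le\frac1\delta\,\mathbb E\int\mathbb P\big(E,\,|X(t)-x|\le\delta\mid\mathcal G\big)^2dx\\
&\le2\,\mathbb P\big(E\cap E',\ |X(t)-X'(t)|\le2\delta\big)\le C\delta^\gamma .
\end{aligned}
$$
By the Borel–Cantelli lemma along dyadic $\delta$, almost surely on $E$ we have $\mu(B(X(t),\delta))=O(\delta^{\gamma'})$ for all $\gamma'<\gamma$. If $\gamma=1$, Fatou's lemma also gives $\liminf\mu(B(X(t),\delta))/\delta<\infty$ on $E$. Lemma C.1 transfers both statements to $\bar\pi_t$. By Step 4, they hold almost surely on $\Gamma$.

**Step 6. Conclusion.** For the first choice of $\phi$, the event $\Gamma$ contains $\{d_{t_0}>\gamma\}$. For the second choice, it contains $\{\Delta_{t_0}>p\}$. Letting $\gamma$ and $p$ run through rational numbers, we get
$$
\underline{\dim}_t\ge\min\{1,d_{t_0}\},\qquad\{\Delta_{t_0}>1\}\subset\mathcal R_t .
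$$
Under (B1) we have $t_0=t$. Under (B2) we let $t_0\uparrow t$ and use that $t$ is a continuity time. Together with Step 3, this proves (i) and (ii). Finally,
$$
\{\Delta_t=+\infty\}\subset\{I_t(\varepsilon)-\ell\to\infty\}\subset\{\Delta_t\ge0\},
$$
so (iii) follows from (ii) and Proposition 2.2. $\square$

We now apply the theorem to copulas with the scaling property $H(\alpha x,\alpha y)=\alpha H(x,y)$, which is also used in [6]. Let $L_1,L_2$ have only positive jumps, with tail integrals $U_i(x)=\nu_i((x,\infty))$. We write the copula in its spectral form
$$
H(x,y)=\mathbb E\min\{Ax,y\},\qquad A\ge0,\quad\mathbb EA=1\tag{3.9}
$$
(see Appendix B), and define its entropy by
$$
\mathcal H=\int_0^\infty\operatorname{Ent}(\max\{A,v\})\,dv\in[0,\infty].
$$

**Corollary 3.1.** *Let $b,g$ be as in* (2.1), *and let $b'$ have at most countably many zeros. Let $L_0=0$, let $X_0$ be deterministic, and let $L$ have the copula* (3.9). *Assume that $U_1,U_2$ are decreasing bijections of $(0,\infty)$, and that $U_1(\varepsilon)=c_1\log(1/\varepsilon)+O(1)$ with $c_1>0$. Then for every $t>0$, almost surely,*

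- *$\pi_t$ has Hausdorff dimension $\min\{1,c_1t\mathcal H\}$;*
- *$\pi_t$ has a density if $c_1t\mathcal H>1$;*
- *$\pi_t$ is singular if $c_1t\mathcal H\le1$.*

*Proof.* Assumption (B2) holds. Propositions 2.3 and B.1 give $d_t\ge c_1t\mathcal H$ a.s. and $\mathbb Ed_t\le c_1t\mathcal H$. Hence $d_t=c_1t\mathcal H$ a.s. It follows that $\Delta_t=+\infty$ if $c_1t\mathcal H>1$, and $\Delta_t=-\infty$ if $c_1t\mathcal H<1$.

Let $c_1t\mathcal H=1$. Then $0<\mathcal H<\infty$, so $A$ is not constant and its law is purely atomic. By Proposition B.1, (A) holds and $th_0(\varepsilon)\le\ell+O(1)$. Propositions 2.3(b) and 2.2 give $\Delta_t=-\infty$ a.s.

Consequently every $t$ is a continuity time, and Theorem 3.1(i),(ii) apply. It remains to recall that the Hausdorff dimension of a measure is the essential supremum of its lower local dimension. $\square$

**Example 3.1.** Let $L_1,L_3$ be independent gamma processes with Lévy densities $c_1e^{-z}/z$ and $c_3e^{-z}/z$, and let $L_2=L_1+L_3$. An observed jump belongs to the signal with probability $p=c_1/(c_1+c_3)$. Thus $A=1/p$ with probability $p$, and $A=0$ otherwise. In the setting of Corollary 3.1, the filter is singular of dimension $t/t_*$ for $t\le t_*$ and has a density for $t>t_*$, where
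$$
t_*=\frac{1}{(c_1+c_3)\big(-p\log p-(1-p)\log(1-p)\big)} .
$$

Now let $g=0$ and $\alpha=-(c_1+c_3)t\log(1-p)$. Given $L_2$, the probability that no jump larger than $\varepsilon$ belongs to the signal is a.s. $\varepsilon^{\alpha+o(1)}$. The smaller jumps have sum at most $\varepsilon^{1-o(1)}$. So $\pi_t$ gives mass at least $\varepsilon^{\alpha+o(1)}$ to an interval of length $\varepsilon^{1-o(1)}$. By the Cauchy–Schwarz inequality, it has no density in $L^2$ when $\alpha<1/2$. As $p\downarrow0$, the value of $\alpha$ at $t=t_*$ tends to zero. The density can therefore exist without being square integrable up to an arbitrarily large multiple of $t_*$.

## Appendix A. A transversality estimate for the signal equation

Let $b'$ be bounded by $b_*$ and $b_*$-Lipschitz, and fix $t,c,h,V>0$. We are given finitely or countably many numbers $a_j\ge0$, $j\ge0$, and $m_j\in\mathbb R$, $j\ge1$. Put $v_0=1$ and $v_j=|m_j|+a_j/2$ for $j\ge1$. Assume that
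$$
\sum_{j\ge0}v_j^2\le V^2,\qquad r^2=\sum_{j\ge0}a_j^2>0 .
$$
Let $s_0=0$, and let $s_j$, $j\ge1$, be random times in $(0,t)$ with densities bounded by $1/h$. Let $\sigma_j$, $j\ge0$, be symmetric random signs. All these variables are independent. Put $w_j=\sigma_ja_j$ and $S=\sum_jw_j1_{[s_j,t]}$.

Let $\bar L$ be a càdlàg path that is a measurable function of the times. We assume that, for each $j\ge1$, the path $\bar L-m_j1_{[s_j,t]}$ is a function of the other times only. Define
$$
X^\pm(s)=\bar L(s)\pm\tfrac12S(s)+\int_0^sb(X^\pm(v))\,dv,\qquad
\beta(s)=\int_0^1b'\big(\theta X^+(s)+(1-\theta)X^-(s)\big)d\theta .
$$
Let $G_j$ be the event that $\beta\ge c$ throughout $[(s_j-h)_+,s_j)$, or that $\beta\le-c$ throughout this interval. Put $G=\bigcap_{j\ge1}G_j$.

**Theorem A.1.** *There is a constant $C$, depending only on $b_*,t,c,h,V$, such that*
$$
\mathbb P\big(G,\ |X^+(t)-X^-(t)|\le\delta\big)\le C\delta/r\qquad\text{for all }\delta>0 .
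$$

There are two difficulties. Moving the $j$-th jump has a useful effect of order $a_j$, but it also perturbs the flow by an amount of order $v_j$, which may be far larger. Also, $r$ may be far larger than every single $a_j$. The following lemma deals with the first difficulty. The second is handled with the signs.

Let
$$
R(s)=\sum_{i:\,s_i>s}w_i,\qquad M(s)=\sup_{s\le v\le t}|R(v)| .
$$
For $\Lambda>0$, define
$$
\zeta_i=\big(a_i-\Lambda v_iM(s_i)\big)_+,\qquad q^2=\sum_{i\ge0}\zeta_i^2 .\tag{A.1}
$$

**Lemma A.1.** *For arbitrary fixed times $s_i\in[0,t]$ and every $p\ge1$, we have $\mathbb Eq^{-p}\le Cr^{-p}$. The constant depends only on $p,\Lambda,V$.*

*Proof.* Fix $\eta>0$, and let $\chi_i$ be the indicator of the event $\sum_{k:\,s_k\ge s_i}\zeta_k^2\le\eta^2$. It depends only on the signs at times strictly later than $s_i$. Hence $\tilde R(s)=\sum_{s_i>s}\chi_iw_i$, $s\in[-1,t]$, is a martingale in reversed time. Put $\tilde M(s)=\sup_{v\ge s}|\tilde R(v)|$ and $Q(s)=\sum_{s_i>s}\chi_ia_i^2$. The Burkholder–Davis–Gundy inequality gives
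$$
\|\tilde M(s)^2\|_p\le C_p\|Q(s)\|_p .
$$
To see this, apply it to finitely many terms, ordered by decreasing time with ties ordered arbitrarily, and pass to the limit.

If $\chi_i=1$, then $\chi_k=1$ whenever $s_k\ge s_i$, and so $M(s_i)=\tilde M(s_i)$. Therefore $\chi_ia_i\le\chi_i\zeta_i+\Lambda v_i\tilde M(s_i)$. Also $\sum_i\chi_i\zeta_i^2\le\eta^2$, as one sees by considering the earliest time in any finite set of indices with $\chi_i=1$. It follows that
$$
\|Q(s)\|_p\le2\eta^2+2C_p\Lambda^2\sum_{s_i>s}v_i^2\,\|Q(s_i)\|_p .
$$
Since $Q\le r^2$ and the inequality $s_i>s$ is strict, iteration gives $\|Q(s)\|_p\le2\eta^2\exp(2C_p\Lambda^2V^2)$. On $\{q\le\eta\}$ we have $Q(-1)=r^2$. Thus $\mathbb P(q\le\eta)\le C(\eta/r)^{2p}$ for all $\eta$, which implies the claim. $\square$

*Proof of Theorem A.1.* We condition on the times of the indices $j\ge1$ with $a_j=0$ and discard these indices. We relabel the rest so that $a_1\ge a_2\ge\dots>0$. Put $r_j^2=\sum_{i\ge j}a_i^2$. A superscript $(j)$ means that the $j$-th jump has been removed from both $\bar L$ and $S$. Such objects depend neither on $s_j$ nor on $\sigma_j$.

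**Step 1. Moving one jump.** The difference $D=X^+-X^-$ solves $D(s)=S(s)+\int_0^s\beta D\,dv$. With $\lambda(s)=\exp(-\int_0^s\beta\,dv)$, variation of constants gives
$$
F:=\lambda(t)D(t)=S(t)+\int_0^t\lambda'(s)R(s)\,ds .
$$
It suffices to bound $\mathbb P(G,|F|\le\delta)$. Since $S(t)=w_0+R(0)$, we have
$$
|F|\ge a_0-C_0M(0),\qquad C_0=1+tb_*e^{b_*t}.\tag{A.2}
$$

Fix $j\ge1$ and all variables except $s_j$. Write $F(y)$ for the value of $F$ when $s_j=y\in(0,t]$. We have $R(s)=R^{(j)}(s)+w_j1_{\{s<y\}}$, and $\beta=\beta^{(j)}$ before time $y$. Hence
$$
F(y)=S(t)+w_j\big(\lambda^{(j)}(y)-1\big)+\int_0^t\lambda'(s)R^{(j)}(s)\,ds ,
$$
where $S(t)$ does not depend on $y$.

Move the jump from $y$ to $y'>y$. The driving paths change only on $[y,y')$, and there by at most $v_j$. By Gronwall's lemma, $X^\pm(s)$ is unchanged for $s<y$, and otherwise changes by at most $v_j1_{[y,y')}(s)+Cv_j(y'-y)$. Since $b'$ is Lipschitz, the change of $\lambda'=-\beta\lambda$ is supported in $[y,t]$ and has $L^1$-norm at most $C_1v_j(y'-y)$, with $C_1=C_1(b_*,t)$. Therefore
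$$
\big|F(y')-F(y)-w_j\big(\lambda^{(j)}(y')-\lambda^{(j)}(y)\big)\big|\le C_1v_jM^{(j)}(y)\,(y'-y).\tag{A.3}
$$

Let $c_*=ce^{-b_*t}$, and use (A.1) with $\Lambda=\max\{C_0,2C_1/c_*\}$. Let $\Sigma_j$ be the set of $y\in(0,t)$ such that, for $s_j=y$, the event $G_j$ occurs, $\zeta_j>0$ and $|F|\le\delta$. Note that $M(s_j)=M^{(j)}(s_j)$. So for $y\in\Sigma_j$, the right side of (A.3) is at most $c_*a_j(y'-y)/2$.

Suppose that $y<y'$ both lie in $\Sigma_j$ and that $y'-y\le h$. The event $G_j$ at $y'$ gives $|\lambda^{(j)}(y')-\lambda^{(j)}(y)|\ge c_*(y'-y)$. Then (A.3) yields $2\delta\ge c_*a_j(y'-y)/2$. Covering $(0,t)$ by intervals of length $h$, we get
$$
\mathbb P(s_j\in\Sigma_j\mid\text{all other variables})\le C\min\{1,\delta/a_j\}.\tag{A.4}
$$
We can also take $y\in\Sigma_j$ and $y'=t$ in (A.3). For $s_j=t$ we have $D(t)=D^{(j)}(t)+w_j$. Hence, with a constant $C_2\ge1$,
$$
\Sigma_j\ne\emptyset\quad\Longrightarrow\quad|D^{(j)}(t)|\le\rho_j:=C_2(\delta+a_j).\tag{A.5}
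$$

**Step 2. A lower bound for $q$ that does not involve $s_j$.** Let $\Lambda'=\Lambda(1+\Lambda V)$. Let $q_j$ be the quantity $q$ of (A.1), computed with $\Lambda'$ in place of $\Lambda$ and with $s_j$ replaced by $0$. In that configuration the function $M$ equals $M^{(j)}$.

In the original configuration, $M(s)=M^{(j)}(s)$ for $s\ge s_j$. For $s<s_j$, we have $M(s)\le M^{(j)}(s)+a_j$ and
$$
a_j\le\zeta_j+\Lambda v_jM^{(j)}(s_j)\le q+\Lambda VM^{(j)}(s).
$$
Thus $M\le(1+\Lambda V)M^{(j)}+q$ on $[0,t]$. For every $i$, this gives
$$
\big(a_i-\Lambda'v_iM^{(j)}(s_i)\big)_+\le\zeta_i+\Lambda v_iq .
$$
For $i=j$, the left side can only decrease when $s_j$ is replaced by $0$. Taking $\ell^2$-norms, we obtain
$$
q_j\le(1+\Lambda V)\,q .\tag{A.6}
$$
Lemma A.1 applies to $q_j$. Moreover, reversing one sign $\sigma_i$ changes $M^{(j)}$ uniformly by at most $2a_i$. So it changes $q_j$ by at most $2\Lambda'Va_i$.

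**Step 3. A weighted Littlewood–Offord inequality.** We claim that
$$
\mathbb E\big[q_j^{-2};\ |D^{(j)}(t)|\le\rho_j\big]\le\frac{C\rho_j}{r^2\,r_j}.\tag{A.7}
$$
The argument is a weighted form of the usual bound on the influences of a monotone Boolean function [13]. If $r_{j+1}\le a_j$, then $r_j\le2\rho_j$, and (A.7) follows from Lemma A.1. Otherwise $r_{j+1}\ge r_j/2$, and we proceed as follows.

Fix all the times. For a function $f$ of the signs, let $\nabla_if=f|_{\sigma_i=1}-f|_{\sigma_i=-1}$. Let $i>j$. Changing $\sigma_i$ from $-1$ to $1$ raises the jump of $X^+$ at $s_i$ by $a_i$ and lowers that of $X^-$ by $a_i$. Hence $\nabla_iD^{(j)}(t)\ge2e^{-b_*t}a_i$.

Let $\psi$ be $D^{(j)}(t)$ truncated to $[-2\rho_j,2\rho_j]$. Then $\nabla_i\psi\ge0$. Since $a_i\le\rho_j$, we have $\nabla_i\psi\ge e^{-b_*t}a_i$ on $\{|D^{(j)}(t)|\le\rho_j\}$. Put $\Theta=q_j^{-2}$. By Step 2 and Lemma A.1,
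$$
\|\Theta\|_2\le Cr^{-2},\qquad\mathbb E|\nabla_i\Theta|\le Ca_i\,\mathbb Eq_j^{-3}\le Ca_ir^{-3}.
$$
Averaging over $\sigma_i$ gives the identity $\mathbb E[\Theta\nabla_i\psi]=2\mathbb E[\sigma_i\Theta\psi]-\mathbb E[\psi\nabla_i\Theta]$. We multiply it by $a_i$, sum over $i>j$, and use $\|\sum_{i>j}a_i\sigma_i\|_2=r_{j+1}$. This gives
$$
e^{-b_*t}r_{j+1}^2\,\mathbb E\big[\Theta;\,|D^{(j)}(t)|\le\rho_j\big]\le4\rho_jr_{j+1}\|\Theta\|_2+C\rho_jr_{j+1}^2r^{-3}\le C\rho_jr_{j+1}r^{-2},
$$
which proves (A.7).

**Step 4. Summation.** Since $q>0$ a.s. and $\sum_j\zeta_j^2=q^2$,
$$
\mathbb P(G,|F|\le\delta)=\sum_{j\ge0}\mathbb E\big[\zeta_j^2q^{-2};\ G,\ |F|\le\delta\big].
$$
By (A.2) we have $\zeta_0\le|F|$, and also $\zeta_0\le q$. So the term with $j=0$ is at most $\delta\,\mathbb Eq^{-1}\le C\delta/r$.

For $j\ge1$, the integrand vanishes unless $s_j\in\Sigma_j$, and by (A.6) it is at most $Ca_j^2q_j^{-2}$. We integrate first over $s_j$ and use (A.4), (A.5) and (A.7). The $j$-th term is at most
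$$
Ca_j^2\min\{1,\delta/a_j\}\,\frac{\delta+a_j}{r^2r_j}\le\frac{C\delta}{r^2}\cdot\frac{a_j^2}{r_j}.
$$
Finally, $a_j^2/r_j\le2(r_j-r_{j+1})$, so these terms sum to at most $C\delta/r$. $\square$

## Appendix B. Homogeneous Lévy copulas

For positive jumps, the copula is defined by $\nu((u,\infty)\times(z,\infty))=H(U_1(u),U_2(z))$. Let $U_1,U_2$ be as in Corollary 3.1. The Lévy measure with copula (3.9) is the image of $dy\otimes\operatorname{Law}(A)$, $y>0$, under
$$
z=U_2^{-1}(y),\qquad u=U_1^{-1}(y/A),
$$
with $u=0$ when $A=0$. Indeed, $u>u_0$ and $z>z_0$ hold together exactly when $y<\min\{AU_1(u_0),U_2(z_0)\}$. Thus $\kappa_z$ is the law of $U_1^{-1}(U_2(z)/A)$.

Complete dependence corresponds to $A=1$ and $\mathcal H=0$. For the Clayton copula $(x^{-\vartheta}+y^{-\vartheta})^{-1/\vartheta}$, we have $\mathbb P(A>y)=(1+y^\vartheta)^{-1-1/\vartheta}$ and $\mathcal H=\infty$.

**Proposition B.1.** *Under the assumptions of Corollary 3.1,*
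$$
\sup_{\theta>0}\liminf\frac{h_\theta(\varepsilon)}{\ell}\ge c_1\mathcal H,\qquad h_0(\varepsilon)\le c_1\mathcal H\,\ell+O(1).
$$
*If $A$ is not constant, then $\liminf N(\varepsilon)/\ell>0$.*

*Proof.* Let $f(v,a)=-\log\mathbb P(A\vee v=a\vee v)$, so that $\mathcal H=\int_0^\infty\mathbb Ef(v,A)\,dv$. Put $x=U_1(\varepsilon)=c_1\ell+O(1)$, and substitute $y=xv$. When $A=a$, the jump of the signal is $u(a)=U_1^{-1}(xv/a)$. For fixed $v,a>0$, it is of order $\varepsilon^{v/a}$. Hence
$$
|u(a)-u(a')|/\varepsilon\to\infty\qquad\text{whenever }a\vee v\ne a'\vee v .\tag{B.1}
$$
By dominated convergence, $\liminf\iota_\varepsilon(u(a),\kappa_z)\ge f(v,a)$, where $z=U_2^{-1}(xv)$. Fatou's lemma gives
$$
\liminf\frac{h_\theta(\varepsilon)}{x}\ge\frac1\theta\int_0^\infty\mathbb E\big(1-e^{-\theta f(v,A)}\big)dv .
$$
The right side increases to $\mathcal H$ as $\theta\downarrow0$. In the same way, (B.1) gives
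$$
\liminf\frac{N(\varepsilon)}x\ge\int_0^\infty\mathbb P(A\vee v\ne A'\vee v)\,dv,
$$
where $A'$ is an independent copy of $A$. This is positive unless $A$ is constant.

For the upper bound we may assume that $\mathcal H<\infty$. Restrict the integral defining $\iota_\varepsilon$ to $\{A'\vee v=a\vee v\}$, and apply Jensen's inequality:
$$
\iota_\varepsilon(u(a),\kappa_z)\le f(v,a)+\varepsilon^{-2}\,\mathbb E\big[(u(a)-u(A'))^2\mid A'\vee v=a\vee v\big].
$$
The last term vanishes if $a>v$. If $a\le v$, both jumps in it lie in $[0,\varepsilon]$. Integrating, we obtain
$$
h_0(\varepsilon)\le x\mathcal H+2\varepsilon^{-2}\int_0^\varepsilon u^2\,\nu_1(du).
$$
The last term is bounded, because $\nu_1((\eta/2,\eta])=O(1)$ as $\eta\downarrow0$. $\square$

## Appendix C. Application of the Lebesgue differentiation theorem

Let $\mu$ be a finite measure on $\mathbb R$. We use two classical facts.

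- The limit of $\mu(B(x,\delta))/(2\delta)$ exists in $(0,\infty]$ for $\mu$-a.e. $x$, and it exists and is finite for Lebesgue-a.e. $x$. The absolutely continuous part of $\mu$ is its restriction to the set where this limit is finite [16, Theorems 7.14 and 7.15].
- If $f\ge0$ is $\mu$-integrable, then $(f\mu)(B(x,\delta))/\mu(B(x,\delta))\to f(x)$ for $\mu$-a.e. $x$ [11, Chapter 2].

The first fact, applied to $\pi_t$, gives the properties of $\mathcal R_t$ and $\underline{\dim}_t$ stated in Section 2. The second has the following consequence.

**Lemma C.1.** *Let $\xi$ be a real random variable, $\mathcal G$ a $\sigma$-field and $\Theta\ge0$ an integrable random variable. Let $\mu=\mathbb P(\xi\in\cdot\mid\mathcal G)$ and $\mu_\Theta=\mathbb E[\Theta1_{\{\xi\in\cdot\}}\mid\mathcal G]$. Almost surely on $\{\Theta>0\}$, the ratio $\mu_\Theta(B(\xi,\delta))/\mu(B(\xi,\delta))$ has a limit in $(0,\infty)$.*

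*Proof.* Write $\mathbb E[\Theta\mid\mathcal G,\xi]=f(\xi)$ with a $\mathcal G\otimes\mathcal B(\mathbb R)$-measurable function $f\ge0$. Then $\mu_\Theta=f\mu$, so the ratio tends to $f(\xi)<\infty$ almost surely. Moreover, $\mathbb E[\Theta;f(\xi)=0]=\mathbb E[f(\xi);f(\xi)=0]=0$. $\square$
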